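\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\rv}{r_{\mathrm{vol}}}
\newcommand{\rt}{r_{\mathrm{tr}}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Hardness of the Smallest Ellipsoid Containing a $p$-Sum for $2<p<\infty$,\\ and Exact Approximation Thresholds for Reachability Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

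\begin{document}
\maketitle

\begin{abstract}
We study how closely a polynomial time algorithm can approach the minimum volume and minimum trace ellipsoids containing a $p$-sum of centered ellipsoids, or containing a reach set generated by such a sum. Approximation ratios compare mean semi-axis lengths. For a single $p$-sum with fixed rational $2<p<\infty$, we reduce the circumradius problem, which includes the hypercontractive $2\to p$ norm, to both problems with arbitrarily small loss. For the volume, the reduction is an equivalence when algorithms must supply witnesses. It follows that the minimum volume in $\R^d$ is NP-hard to approximate within $\exp(d^{1-\nu})$ for every $\nu>0$, and that for $p=4$ no constant ratio is possible under the exponential time hypothesis. We then consider discrete-time linear time-varying systems whose input ranges over an arbitrary fixed origin-symmetric convex body $\cU$. For their reach sets we find the exact approximation threshold: it is the first-moment Gaussian cotype 2 constant $\rho(\cU)$ of the support function of $\cU$. A semidefinite program attains the ratio $\rho(\cU)+\eps$, and attaining $\rho(\cU)-\eps$ is NP-hard. Over $p$-sums of $n$ ellipsoids with $2<p\le\infty$, the supremum of this threshold lies between $n^{1/2-1/p}$ and $n^{1/2-1/p}+\sqrt{\pi/2}$.
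\end{abstract}

\section{Introduction}
Ellipsoids are a standard description of uncertainty in estimation and reachability analysis \cite{Schweppe,KV}, but the set operations needed there do not preserve them. The result of each operation is therefore enclosed in a new ellipsoid, ideally the one of least volume or least trace. Halder \cite{Halder} posed this problem for the Firey $p$-sum, which interpolates between the Minkowski sum ($p=1$) and the convex hull ($p=\infty$), and for reach sets of linear systems whose inputs lie in such sums. His algorithms are fast, but they search only a parametric family. In this paper, we ask how far from the true optimum \emph{every} efficient method must be.

Some cases are understood. A $2$-sum of ellipsoids is an ellipsoid, and the minimum volume problem for $p=\infty$ is tractable \cite{Yildirim}. For $p=1$, the $\mathcal S$-procedure \cite[Ch.~3.7.4]{Boyd} loses at most a factor $\sqrt{\pi/2}$ in the geometric mean of the semi-axes \cite[Ch.~3.7.4]{BN}. The closest lower bounds in the literature concern the circumradius, or equivalently, testing containment in one given ellipsoid. Sharp NP-hardness factors for that problem are known for $1\le p<2$ \cite{BRS,BGGLT}. For $p>2$ it contains the $2\to p$ norm problem \cite{Barak,HT}. Related containment problems are treated in \cite{KSA}.

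These lower bounds do not carry over to the smallest ellipsoid. A hard instance may hide just one long direction, and doubling one axis of an ellipsoid in $\R^d$ changes the geometric mean of its semi-axes by only $2^{1/d}$. To affect the volume, the hidden directions must fill the whole space.

We make two contributions. (i) For a single $p$-sum with rational $2<p<\infty$, we show that the smallest ellipsoid is nevertheless as hard to approximate as the circumradius (Section III). (ii) For reach sets of linear time-varying systems with any fixed origin-symmetric convex body $\cU$ as input set, we determine the best polynomial time ratio exactly, assuming $\mathrm P\ne\mathrm{NP}$. It is a cotype constant $\rho(\cU)$. Section IV gives an algorithm that approaches it, and Section V proves the matching lower bound. Section VI estimates $\rho(\cU)$ for the uncertainty models of \cite{Halder}. For $p>2$, its worst case grows like $n^{1/2-1/p}$ in the number $n$ of summands.

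Both lower bounds use one device. A family of nearly orthogonal quadratic phases turns a single hidden solution into an isotropic family of solutions, and creates no good solution where there was none.

\section{Preliminaries}

\subsubsection{Convex Geometry}
All convex sets below are compact and symmetric about the origin. We write $|\cdot|$ for the Euclidean norm, $h_{\cK}(y):=\max_{x\in\cK}\langle x,y\rangle$ for the support function, and
\[R(\cK):=\max_{x\in\cK}|x|=\max_{|y|=1}h_{\cK}(y)\]
for the circumradius. The $p$-sum of $\cK_1,\dots,\cK_n$ has support function $(\sum_i h_{\cK_i}^p)^{1/p}$, read as a maximum when $p=\infty$. It contains each summand, and it commutes with linear maps.

\subsubsection{Ellipsoids}
For $Q\succeq0$, let $\cE(Q)$ be the ellipsoid with support function $(y^\top Qy)^{1/2}$. We allow flat summands, such as segments. For a $d\times d$ matrix $Q\succ0$, put
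\[\rv(Q):=(\det Q)^{\frac1{2d}}\ \le\ \rt(Q):=\left(\tr(Q)/d\right)^{\frac12}.\]
For a full-dimensional set $\cK$, let $\rv(\cK)$ and $\rt(\cK)$ be the minima of these quantities subject to $\cE(Q)\supseteq\cK$. Centering loses nothing: if a translate of $\cE(Q)$ contains the symmetric set $\cK$, then so does $\cE(Q)$.

An algorithm has \emph{ratio} $\alpha$ for either criterion if it returns an outer ellipsoid within a factor $\alpha$ of the minimum. Ratio $\alpha$ for $\rv$ thus means a factor $\alpha^d$ in volume. Our lower bounds apply even to algorithms that only estimate the minimum. Problem data are rational. Irrational quantities are computed to polynomially many bits, and rounding errors are absorbed in $\eps$.

\begin{lemma}\label{lem:moment}
If $x$ is a random point of a full-dimensional set $\cK\subset\R^d$ and $M=\E\,xx^\top$, then $\rv(\cK)\ge\det(dM)^{1/(2d)}$.
\end{lemma}
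\begin{proof}
If $\cE(Q)\supseteq\cK$, then $\tr(Q^{-1}M)\le1$. The arithmetic-geometric mean inequality gives $\det(dQ^{-1}M)\le1$.
\end{proof}

\subsubsection{Quadratic Phases}
We use a standard family of mutually unbiased bases; cf.\ \cite{CCKS}. Let $N=2^a\le L$ be powers of two. Let $\G:=\F_L\times\F_L$, viewed as a space of bit vectors. For $\beta=(\beta',\beta'')\in\G$, let $q(\beta)\in\F_2^a$ consist of the first $a$ bits of the field product $\beta'\beta''$. For $\chi=(s,t)$ in $\Xi:=\G\times\F_2^a$, define
\[\phi_\chi(\beta):=(-1)^{s\cdot\beta+t\cdot q(\beta)}.\]
For fixed $t$, these functions form an orthonormal basis with respect to the uniform probability on $\G$. For $t\ne t'$,
\begin{equation}\label{eq:unbiased}
\left|\E_\beta\,\phi_{(s,t)}(\beta)\phi_{(s',t')}(\beta)\right|=1/L.
\end{equation}
Indeed, $(t+t')\cdot q$ is a nondegenerate bilinear form in $(\beta',\beta'')$, so the average over $\beta''$ vanishes for all but one value of $\beta'$.

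\begin{lemma}\label{lem:spectrum}
Let $f$ map $\G$ to a Euclidean space, with $\E|f|^2\le1$. Put $\widehat f(\chi):=\E f\phi_\chi$. Then $|\widehat f(\chi)|\le1$, and for $\theta>0$,
\[\sum_{\chi}|\widehat f(\chi)|^2\le N,\qquad
\sum_{|\widehat f(\chi)|>\theta}|\widehat f(\chi)|^2\le1+\frac{N}{\theta^2L}.\]
\end{lemma}
\begin{proof}
The first two bounds follow from Parseval's identity for each $t$. Hence at most $N/\theta^2$ coefficients exceed $\theta$. By \eqref{eq:unbiased}, the Gram matrix of the corresponding functions $\phi_\chi$ has norm at most $1+N/(\theta^2L)$. Apply the resulting Bessel inequality to each coordinate of $f$.
\end{proof}

\section{Smallest Ellipsoid Containing a $p$-Sum}
In this Section, $p\in(2,\infty)$ is a fixed rational number, and $\cK\neq\{0\}$ is the $p$-sum of $\cE(Q_1),\dots,\cE(Q_n)\subset\R^d$. If $Q_i=a_ia_i^\top$, then $R(\cK)$ is the $2\to p$ norm of the matrix with rows $a_i^\top$.

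\subsection{Symmetrization}
For $p>2$, a $p$-sum of sufficiently uncorrelated copies of $\cK$ has nearly the same circumradius as one copy. There is room for enough copies to make the longest directions isotropic. The averaging over signed permutations below is similar in spirit to Shor's reduction from output entropy to channel capacity \cite{Shor}.

\begin{theorem}\label{thm:sym}
Given $\cK$, $\eps\in(0,1)$ and an integer $D_0$, one can construct a $p$-sum of ellipsoids $\widetilde\cK\subset\R^D$, with $D\ge D_0$, such that
\[R(\cK)\le\rv(\widetilde\cK)\le\rt(\widetilde\cK)\le R(\widetilde\cK)\le(1+\eps)R(\cK).\]
The construction takes time polynomial in the input length, $1/\eps$ and $D_0$. It preserves the ranks of the summands, and $D$ is polynomial in $d$, $1/\eps$ and $D_0$.
\end{theorem}
\begin{proof}
Pad with zeros so that $d$ is a power of two, and index the coordinates by bit vectors $j$. Put $N=d^2$. For $t=(t',t'')$, define the signed permutation $(W_tx)_j:=(-1)^{t'\cdot j}x_{j+t''}$. Then $\E_tW_txx^\top W_t^\top=|x|^2I/d$.

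Let $\theta:=(\eps/2N)^{1/(p-2)}$, and let $L$ be the least power of two exceeding both $2N/(\eps\theta^2)$ and $D_0$. Put $D=dL^2$. For $\chi=(s,t)\in\Xi$, define an isometry $J_\chi:\R^d\to\R^D$ by
\[J_\chi x:=\left(L^{-1}\phi_\chi(\beta)W_tx\right)_{\beta\in\G}.\]
Let $\widetilde\cK$ be the $p$-sum of all the ellipsoids $\cE(J_\chi Q_iJ_\chi^\top)$. Thus
\begin{equation}\label{eq:lifted}
h_{\widetilde\cK}(y)^p=\sum_\chi h_\cK(J_\chi^\top y)^p .
\end{equation}

For a unit vector $y=(y_\beta)$, the function $f(\beta):=Ly_\beta$ has $\E|f|^2=1$, and $J_\chi^\top y=W_t^\top\widehat f(\chi)$. Splitting the coefficients at $\theta$, Lemma \ref{lem:spectrum} gives
\begin{equation}\label{eq:restriction}
\sum_\chi|J_\chi^\top y|^p\le1+\frac N{\theta^2L}+N\theta^{p-2}\le1+\eps .
\end{equation}
Together with \eqref{eq:lifted}, this proves the last inequality.

Next, take $x\in\cK$ with $|x|=R(\cK)$. Each $J_\chi x$ lies in $\widetilde\cK$. Averaging over $s$ and then over $t$ gives
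\[\E_\chi J_\chi xx^\top J_\chi^\top=R(\cK)^2I/D.\]
So $\widetilde\cK$ is full-dimensional, and Lemma \ref{lem:moment} proves the first inequality. The middle two hold for every set.
\end{proof}

\subsection{Hardness of Approximation}
We use two results of Barak et al.\ \cite[Sec.~2.2]{Barak}. Under the exponential time hypothesis (ETH), no polynomial time algorithm approximates the $2\to4$ norm of an $m\times m$ matrix within $\exp((\log m)^\nu)$, for any fixed $\nu<1/2$. Under the small-set expansion hypothesis (SSEH), approximating the $2\to p$ norm within any constant is NP-hard for even $p\ge4$.

\begin{corollary}\label{cor:hard}
Consider $p$-sums of ellipsoids in $\R^d$.

(i) For every rational $2<p<\infty$ and every $\nu>0$, it is NP-hard to approximate the least \emph{volume} of an outer ellipsoid within a factor $\exp(d^{1-\nu})$.

(ii) For $p=4$, under ETH, no polynomial time algorithm has ratio $\exp((\log d)^\nu)$ with $0<\nu<1/2$, for either criterion.

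(iii) For even $p\ge4$, under SSEH, every constant ratio is NP-hard, for either criterion.
\end{corollary}
\begin{proof}
Parts (ii) and (iii) follow from Theorem \ref{thm:sym} and the results just quoted.

For (i), take a graph with $v$ vertices, edge set $E\neq\emptyset$ and clique number $\omega$. The Motzkin--Straus theorem \cite{MS} states that
\[\max_{|y|=1}\sum_{ij\in E}y_i^2y_j^2=\tfrac12(1-1/\omega).\]
Let $\cK$ be the $p$-sum of the ellipsoids with quadratic forms $|y|^2\pm\sigma y_iy_j$, $ij\in E$, where $0<\sigma<1$. For $|y|=1$,
\[h_\cK(y)^p=2|E|+\frac{p(p-2)}4\sigma^2\sum_{ij\in E}y_i^2y_j^2+O_p(\sigma^4).\]
Distinct clique numbers give Motzkin--Straus values at least $1/(2v^2)$ apart. Take $\sigma=c/v$, with $c>0$ small depending on $p$. Then $R(\cK)$, known within a factor $1+c'v^{-6}$, determines $\omega$. Apply Theorem \ref{thm:sym} with $\eps=v^{-7}$ and $D_0=\lceil v^{7/\nu}\rceil$. A factor $\exp(D^{1-\nu})$ in volume is a factor $\exp(D^{-\nu})\le\exp(v^{-7})$ in $\rv$, which suffices for large $v$.
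\end{proof}

\begin{remark}
Adding $\delta I$ to each of $n$ shape matrices increases the support function of their $p$-sum by at most $n^{1/p}\sqrt\delta\,|y|$. Hence Corollary \ref{cor:hard} also holds for positive definite summands, as assumed in \cite{Halder}.
\end{remark}

\subsection{A Converse}
The \emph{radius problem with factor $\alpha$} asks for a point $x\in\cK$ with $|x|\ge R(\cK)/\alpha$. It is equivalent to ask for $y\neq0$ with $h_\cK(y)\ge R(\cK)|y|/\alpha$: take $y=x$ in one direction, and $x=\nabla h_\cK(y)$ in the other.

For full-dimensional $\cK$, the \emph{certified volume problem with factor $\alpha$} asks for a finitely supported distribution on $\cK$ whose second moment $M$ satisfies $\cK\subseteq\alpha\,\cE(dM)$. By Lemma \ref{lem:moment}, this outer ellipsoid has ratio at most $\alpha$ for $\rv$.

\begin{theorem}\label{thm:equiv}
Fix $\alpha\ge1$ and $\eps>0$. A polynomial time algorithm for either problem with factor $\alpha$ yields one for the other with factor $\alpha+\eps$. Moreover, either both problems are solvable in polynomial time with every fixed factor greater than one, or neither is with any constant factor.
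\end{theorem}
\begin{proof}
It suffices to obtain the factor $\alpha(1+\eps)$, for $\eps<1$. Suppose first that we can solve the certified volume problem, and apply it to $\widetilde\cK$. Since $\rt(\widetilde\cK)\ge R(\cK)$, we have $\alpha^2\tr M\ge R(\cK)^2$. So some point of the distribution has length at least $R(\cK)/\alpha$. Let $y$ be its direction. By \eqref{eq:lifted} and \eqref{eq:restriction}, one of the vectors $J_\chi^\top y$ solves the radius problem for $\cK$ with factor $\alpha(1+\eps)$.

For the other direction, we run Khachiyan's iteration \cite{Khachiyan} with an approximate oracle. Put $\overline Q=\sum_iQ_i$, so that $\cE(\overline Q/n)\subseteq\cK\subseteq\cE(\overline Q)$. Start from the uniform distribution on the endpoints of the axes of the inner ellipsoid, for which $dM=\overline Q/n$. The radius algorithm, applied to $M^{-1/2}\cK$, finds $x\in\cK$ that maximizes $\kappa:=x^\top M^{-1}x$ within a factor $\alpha^2$. If $\kappa\le(1+\eps)d$, we are done. Otherwise replace $M$ by $(1-\lambda)M+\lambda xx^\top$, with $\lambda=\eps/(6d)$. This increases $\log\det M$ by
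\begin{multline*}
(d-1)\log(1-\lambda)+\log(1+\lambda(\kappa-1))\\
\ge\lambda\eps d-3\lambda^2d^2=\eps^2/12 .
\end{multline*}
Since $\det(dM)\le\det\overline Q$ throughout, there are at most $12\eps^{-2}d\log n$ updates.

The last claim uses the familiar tensorization of hypercontractive norms (see \cite{BGGLT}). The $p$-sum $\cK'$ of the ellipsoids $\cE(Q_i\otimes Q_j)$ has $R(\cK')\ge R(\cK)^2$. So the radius algorithm returns a $d\times d$ matrix $Y$ with $\tr(YY^\top)=1$ and $h_{\cK'}(Y)\ge R(\cK)^2/\alpha$. Let $c$ be the largest value of $h_\cK(v)/|v|$ over the nonzero rows $v$ of the matrices $Y^\top$ and $Q_i^{1/2}Y$. For each such matrix $V$, the triangle inequality in $\ell_{p/2}$ gives
\[\sum_j\tr(VQ_jV^\top)^{p/2}\le c^p\tr(VV^\top)^{p/2}.\]
Using this first for $V=Q_i^{1/2}Y$ and then for $V=Y^\top$, we get $h_{\cK'}(Y)\le c^2$. Thus one of these rows solves the radius problem for $\cK$ with factor $\sqrt\alpha$. Repeat a constant number of times.
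\end{proof}

\section{Parameterized Outer Ellipsoid for the Reach Set}
We now turn to the system
\[x(t+1)=F(t)x(t)+G(t)u(t),\quad x(0)=0,\quad u(t)\in\cU .\]
Here $\cU\subset\R^k$ is any fixed origin-symmetric convex body. The state dimension $d$, the horizon $T$ and the matrices form the input. The reach set at time $T$ is a Minkowski sum
\begin{equation}\label{eq:reach}
\cX=A_1\cU+\dots+A_T\cU,\qquad A_t\in\R^{d\times k},
\end{equation}
and every such sum occurs with $F(t)=I$. We assume that $A:=[A_1\ \cdots\ A_T]$ has rank $d$, so that $\cX$ is full-dimensional.

From now on, $\|z\|:=h_\cU(z)$, which is a norm on $\R^k$. The symbols $\gamma_1,\gamma_2,\dots$ denote independent standard Gaussian variables.

\begin{definition}
The constant $\rho(\cU)$ is the least $\rho$ such that every finite sequence $z_j\in\R^k$ satisfies
\begin{equation}\label{eq:cotype}
\Big(\sum_j\|z_j\|^2\Big)^{1/2}\le\rho\;\E\Big\|\sum_j\gamma_jz_j\Big\| .
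\end{equation}
\end{definition}
This is the Gaussian cotype 2 constant of the norm \cite{TJ}, with a first moment on the right. It is finite because $k$ is finite.

Choose ellipsoids $\cE(S_t)\supseteq\cU$ and weights $w_t>0$ with $\sum_tw_t=1$, and consider
\begin{equation}\label{eq:family}
Q=\sum_{t=1}^Tw_t^{-1}A_tS_tA_t^\top .
\end{equation}
For fixed $S_t$, this is the classical outer parameterization of a Minkowski sum \cite{Schweppe,KV}. We optimize over the $S_t$ and the weights together, through the following constraints on $P\succ0$, $H_t$ and $w_t$:
\begin{equation}\label{eq:sdp}
\begin{gathered}
A^\top PA\preceq H:=\operatorname{diag}(H_1,\dots,H_T),\quad \textstyle\sum_tw_t\le1,\\
u^\top H_tu\le w_t\quad\text{for all }u\in\cU\text{ and all }t .
\end{gathered}
\end{equation}
These constraints imply $x^\top Px\le1$ on $\cX$, so $\cE(P^{-1})\supseteq\cX$. Each member of \eqref{eq:family} is feasible, with $P=Q^{-1}$ and $H_t=w_tS_t^{-1}$. Indeed, $Q=AH^{-1}A^\top$, so $H^{-1/2}A^\top PAH^{-1/2}$ is an orthogonal projection. The objectives $-\log\det P$ and $\tr(P^{-1})$ are convex.

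\begin{theorem}\label{thm:upper}
Let $r$ be $\rv$ or $\rt$. The infimum of $r(P^{-1})$ subject to \eqref{eq:sdp} is at most $\rho(\cU)\,r(\cX)$. For fixed $\cU$ and $\eps>0$, the ratio $\rho(\cU)+\eps$ is attainable in polynomial time.
\end{theorem}
\begin{proof}
We begin with a form of Pietsch's duality \cite{TJ}. For a $k\times k$ matrix $V\succeq0$, let
\[\Pi(V):=\sup\Big\{\sum_j\|z_j\|^2:\ \sum_jz_jz_j^\top=V\Big\}.\]
This function is finite, positively homogeneous and concave. At any $V\succ0$ it has a supergradient $S$. By homogeneity, $\tr(SV)=\Pi(V)$, and $z^\top Sz\ge\Pi(zz^\top)\ge\|z\|^2$ for all $z$. In particular, $\cE(S)\supseteq\cU$.

Let $\cE(Q_*)\supseteq\cX$ be optimal. Fix $\Sigma\succ0$ and $\delta>0$, and put $V_t=A_t^\top\Sigma A_t+\delta I$. Let $S_t$ be a supergradient at $V_t$, and let $a_t$ be the expected norm $\|\cdot\|$ of a centered Gaussian vector with covariance $V_t$. By \eqref{eq:cotype},
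\[\tr(A_tS_tA_t^\top\Sigma)\le\Pi(V_t)\le\rho(\cU)^2a_t^2 .\]
With weights proportional to $a_t$, the matrix \eqref{eq:family} therefore satisfies $\tr(Q\Sigma)\le\rho(\cU)^2(\sum_ta_t)^2$. As $\delta\to0$,
\[\sum_ta_t\longrightarrow\E\,h_\cX(g)\le\tr(Q_*\Sigma)^{1/2},\qquad g\sim\mathcal N(0,\Sigma).\]
The choice $\Sigma=I$ gives the bound for $\rt$. The choice $\Sigma=Q_*^{-1}$, followed by the arithmetic-geometric mean inequality, gives the bound for $\rv$.

For the algorithm, fix a rational symmetric polytope $\cU'$ with $\cU\subseteq\cU'\subseteq(1+\delta)\cU$. Replacing $\cU$ by $\cU'$ increases each of $\rho$ and $r(\cX)$ by a factor at most $1+\delta$. Since $H_t\succeq0$, the last constraint in \eqref{eq:sdp} is needed only at the vertices of $\cU'$. We obtain a convex program with linear matrix inequality constraints of polynomial size. Its feasible set contains a ball and lies in a ball, both with radii of polynomial bit length. So it can be solved to the required accuracy in polynomial time \cite{GLS}.
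\end{proof}

\begin{remark}
When $\cU$ is an ellipsoid, Theorem \ref{thm:upper} recovers the bound of \cite{BN}; see Proposition \ref{prop:values}. For other sets, the joint choice of the $S_t$ matters. Suppose each summand is first replaced by its own minimum volume ellipsoid, as the two-stage procedure in \cite[Sec.~VI.B]{Halder} aims to do. For $\cU=[-1,1]^k$, $d=T=k$ and $A_t=e_te_t^\top+\delta I$, this loses a factor tending to $\sqrt k$ as $\delta\to0$. Yet $\rho(\cU)=\sqrt{\pi/2}$.
\end{remark}

\section{Optimality of the Parameterization}
We now show that no efficient algorithm improves on Theorem \ref{thm:upper}, whatever the input set, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:lower}
Fix an origin-symmetric convex body $\cU\subset\R^k$ and a number $1\le\alpha<\rho(\cU)$. For the reach sets \eqref{eq:reach}, it is NP-hard to approximate either $\rv(\cX)$ or $\rt(\cX)$ within a factor $\alpha$.
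\end{theorem}

The reduction is deterministic. We start from parity equations, make their solutions isotropic, convert solutions into blockwise sparse vectors, and finally let $\cU$ detect the sparsity.

\subsection{Parity Tests}
A \emph{test} on a finite set $\Omega$ is an explicitly listed rational distribution of $(\omega_1,\dots,\omega_4,b)\in\Omega^4\times\{\pm1\}$ in which each $\omega_j$ is uniform. A function $z:\Omega\to\{\pm1\}$ \emph{passes} an outcome if $\prod_jz(\omega_j)=b$. The \emph{bias} of the test is the maximum of $|\E\,b\prod_jf_j(\omega_j)|$ over all $f_1,\dots,f_4:\Omega\to[-1,1]$.

\begin{lemma}\label{lem:hastad}
For every small $\eta>0$, it is NP-hard to distinguish tests that some $z$ passes with probability at least $1-\eta$ from tests of bias at most $9\eta$.
\end{lemma}
\begin{proof}
Consider systems of equations $z_iz_jz_l=b$, each in three distinct $\pm1$ variables. By H\aa stad's theorem \cite{Hastad}, it is NP-hard to distinguish systems in which a fraction $1-\eta$ can be satisfied from those in which at most a fraction $1/2+\eta$ can.

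Multiply the left side of every equation by one new variable $z_0$. Let $\Omega$ be the set of all occurrences of variables. Pick an equation, order its four variables at random, and replace each by an independent uniform occurrence of that variable. Each $\omega_j$ is then uniform. In the first case, set $z_0=1$.

In the second case, let $\Phi$ be the symmetric trilinear form with $\Phi(z,z,z)=\E\,bz_iz_jz_l$. This cubic is at most $2\eta$ on sign vectors. It is odd and affine in each variable, so its absolute value is at most $2\eta$ on the whole cube. By polarization, $|\Phi(f,f',f'')|\le\frac{27}6\cdot2\eta=9\eta$ on the cube. Now average each $f_j$ over the occurrences of each variable, and condition on the position of $z_0$. The expectation defining the bias becomes such a value of $\Phi$, times a number in $[-1,1]$.
\end{proof}

\subsection{Making the Solutions Isotropic}
The next Lemma is the step that makes the reduction sensitive to volume.

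\begin{lemma}\label{lem:lift}
Fix $\eta\in(0,1)$. From a test on a set $\cI$, one can construct in polynomial time a test on a set $\Omega$ with the following properties.

(a) Suppose some $z$ passes the old test with probability at least $1-\eta$. Then there are sign vectors $z^\chi\in\{\pm1\}^\Omega$ with $\E_\chi z^\chi(z^\chi)^\top=I$, and an event of probability at least $1-\eta$ on which all of them pass the new test.

(b) If the old bias is at most $9\eta$, then the new bias is at most $500\eta^{1/3}$.
\end{lemma}
\begin{proof}
Identify $\cI$ with a subset of $\F_2^a$, where $N=2^a\le2|\cI|$. Put $\theta=\eta/N$, and let $L$ be the least power of two exceeding $N/\theta^2$. Let $\Omega=\cI\times\G$. For $\chi=(s,t)$, define
\[\psi_\chi(i,\beta):=(-1)^{t\cdot i}\phi_\chi(\beta).\]
The new test draws $(i_1,\dots,i_4,b)$ from the old one. It then draws $(\beta_1,\dots,\beta_4)$ uniformly among the solutions of
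\begin{equation}\label{eq:quad}
\sum_j\beta_j=0,\qquad\sum_j\big(q(\beta_j)+i_j\big)=0,
\end{equation}
and sets $\omega_j=(i_j,\beta_j)$.

The sum $\sum_\chi\prod_j\psi_\chi(i_j,\beta_j)$ equals $|\Xi|$ when \eqref{eq:quad} holds, and vanishes otherwise. For $f_j:\Omega\to[-1,1]$, put $F_j(i,\chi):=\E_\beta f_j(i,\beta)\psi_\chi(i,\beta)$. Then
\begin{equation}\label{eq:expand}
\sum_\chi\prod_jF_j(i_j,\chi)=\kappa\;\E\Big[\prod_jf_j(\omega_j)\,\Big|\,i_1,\dots,i_4\Big],
\end{equation}
where $\kappa/|\Xi|$ is the fraction of $\G^4$ that solves \eqref{eq:quad}. The number $\kappa$ is the left side for $f_j\equiv1$. In that sum, the terms with $t=0$ add up to $1$, and each other term is $\pm L^{-4}$ by \eqref{eq:unbiased}. Thus $|\kappa-1|\le N/L^2\le\eta$. In particular, \eqref{eq:quad} has solutions.

Because $q$ is quadratic, \eqref{eq:quad} is invariant under a common translation of the four $\beta_j$. So each $\omega_j$ is uniform, and we have defined a test.

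For (a), put $z^\chi(i,\beta):=z(i)\psi_\chi(i,\beta)$. By \eqref{eq:quad}, every $z^\chi$ passes whenever $z$ does. The average $\E_\chi\psi_\chi(i,\beta)\psi_\chi(i',\beta')$ vanishes unless $\beta=\beta'$ and $q(\beta)+i=q(\beta')+i'$, that is, unless $(i,\beta)=(i',\beta')$. This proves (a).

For (b), let $F_j^\sharp$ agree with $F_j$ where $|F_j|>\theta$, and vanish elsewhere. By Lemma \ref{lem:spectrum} and the Cauchy--Schwarz inequality, replacing every $F_j$ by $F_j^\sharp$ changes the left side of \eqref{eq:expand} by at most $4\theta N=4\eta$. The same Lemma gives
\[\sum_\chi F_j^\sharp(i,\chi)^2\le2\qquad\text{for all }i,j .\]

We decode these coefficients with random signs, in the spirit of the multilinear Grothendieck inequality \cite{Tonge}. Let $\xi_{1\chi},\xi_{2\chi},\xi_{3\chi}$ be independent uniform signs, and let $\xi_{4\chi}$ be their product. Put $X_j(i):=\sum_\chi\xi_{j\chi}F_j^\sharp(i,\chi)$. Then
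\[\E_\xi\prod_jX_j(i_j)=\sum_\chi\prod_jF_j^\sharp(i_j,\chi).\]
Each $X_j(i)$ is a sum of independent signs with variance at most $2$, so $\E_\xi X_j(i)^6\le15\cdot2^3=120$.

Let $\lambda=\eta^{-1/6}$, and replace $X_j(i)$ by zero whenever $|X_j(i)|>\lambda$. This changes the product by at most $\lambda^{-2}\sum_jX_j(i_j)^6$, whose mean is at most $480\eta^{1/3}$. For each fixed $\xi$, the truncated $X_j$ are functions on $\cI$ bounded by $\lambda$. The correlation of their product with $b$ is therefore at most $9\eta\lambda^4=9\eta^{1/3}$ in absolute value. In total, the new bias is at most $5\eta+489\eta^{1/3}\le500\eta^{1/3}$.
\end{proof}

\subsection{From Solutions to Sparse Blocks}
We next take a product of several copies of the test, as in Chan's direct sum of games \cite{Chan}. We write $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms.

\begin{lemma}\label{lem:blocks}
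For every $\tau\in(0,1)$ there is an integer $m$ for which the following is NP-hard. Given an explicitly listed rational distribution of $m\times d$ matrices $B$ with $\E B^\top B=I/d$, distinguish between two cases.

(Y) There are a set $\cA$ of outcomes $B$, of probability at least $1-\tau$, and a random $y\in\{\pm1\}^d$ with $\E\,yy^\top=I$, such that $By\in\{\pm e_1,\dots,\pm e_m\}$ for all $B\in\cA$ and all values of $y$.

(N) $\E|By|_\infty\le\tau|y|/\sqrt d$ for every $y\in\R^d$.
\end{lemma}
\begin{proof}
Choose an integer $\ell$, and then $\eta$, so that
\[\ell\eta\le\tau,\qquad(5/8)^\ell+500\eta^{1/3}\le(\tau/2)^8 .\]
Take the test on $\Omega$ given by Lemmas \ref{lem:hastad} and \ref{lem:lift}, and index its four positions by $\F_2^2$. Put $d=|\Omega|^\ell$ and $m=4^\ell$. Regard $y\in\R^d$ as a function on $\Omega^\ell$.

Draw $\ell$ independent outcomes $((\omega_{j,x})_{x\in\F_2^2},b_j)$, $j=1,\dots,\ell$. For $x\in(\F_2^2)^\ell$, define
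\[f(x):=y(\omega_{1,x_1},\dots,\omega_{\ell,x_\ell})\prod_{j:\,x_j=0}b_j .\]
Let $By$ be the vector of Fourier coefficients $\E_xf(x)(-1)^{s\cdot x}$. Each argument of $y$ above is uniform on $\Omega^\ell$. So Parseval's identity gives $\E|By|^2=|y|^2/d$.

In the first case of Lemma \ref{lem:hastad}, take $y=z^{\chi_1}\otimes\dots\otimes z^{\chi_\ell}$ with independent $\chi_j$. With probability at least $1-\ell\eta$, all $\ell$ outcomes lie in the event of Lemma \ref{lem:lift}(a). A sign function on $\F_2^2$ whose four values multiply to $1$ is, up to sign, a character. Hence so is $f$, and (Y) holds.

In the second case, suppose first that $|y|_\infty\le1$. The sum of the fourth powers of the entries of $By$ is the average of $f(x^1)f(x^2)f(x^3)f(x^4)$ over $x^1+x^2+x^3+x^4=0$. For each $j$ independently, the four points $x^1_j,\dots,x^4_j$ are distinct with probability $3/8$. When they are, $b_j$ occurs exactly once in the product. Conditioned on the other outcomes, the expectation over the $j$th outcome is then bounded by the bias. Therefore
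\[\E|By|_\infty^4\le(5/8)^\ell+500\eta^{1/3}\le(\tau/2)^8 .\]

For general $y$ with $|y|^2=d$, write $y=y'+y''$, where $y''$ keeps the entries of absolute value above $2/\tau$. The bound just proved gives $\E|By'|_\infty\le\tau/2$. Also $\E|By''|_\infty\le|y''|_1/d\le\tau/2$. This is (N).
\end{proof}

\subsection{From Sparse Blocks to Reach Sets}
The last step separates sparse from flat vectors by the central limit theorem, as Bri\"et, Regev and Saket do for operator norms \cite{BRS}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Scale $\cU$ so that $\|e_1\|=1$. Choose nonzero vectors $z_j$ that violate \eqref{eq:cotype} with $\alpha$ in place of $\rho$. Let $Z$ take the values $\pm z_j/\|z_j\|$ symmetrically, with probabilities proportional to $\|z_j\|^2$. Put
\[\mu:=\E\|Z\|,\qquad\Gamma:=\E\|g\|,\qquad g\sim\mathcal N(0,\E ZZ^\top).\]
Then $\mu>\alpha\Gamma$. By continuity, we may perturb $Z$ to have rational values and probabilities, keeping its symmetry and this inequality. Fix $\delta>0$ with $\mu>\alpha(\Gamma+\delta)$.

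Let $Z_1,Z_2,\dots$ be independent copies of $Z$. There is a constant $C$ such that, for all $m$ and all $c\in\R^m$,
\begin{equation}\label{eq:clt}
\E\Big\|\sum_jc_jZ_j\Big\|\le(\Gamma+\delta)|c|+C|c|_\infty .
\end{equation}
To see this, take $|c|=1$. The sums have uniformly bounded second moments, and by Lindeberg's theorem they converge in law to $g$ as $|c|_\infty\to0$. So the first term suffices when $|c|_\infty$ is below some $\zeta>0$. For $|c|_\infty\ge\zeta$, the second term suffices if $C$ is large.

Take a small rational $\tau$ and an instance of Lemma \ref{lem:blocks}. Define $\cX$ by
\begin{equation}\label{eq:instance}
h_\cX(y)=\E\big\|[Z_1\ \cdots\ Z_m]By\big\|+\frac\tau d|y|_1 ,
\end{equation}
with $B$ independent of the $Z_j$. This set has the form \eqref{eq:reach}. An outcome of $(B,Z_1,\dots,Z_m)$ with probability $w$ contributes the matrix $wB^\top[Z_1\ \cdots\ Z_m]^\top$. The last term comes from the $d$ matrices $(\tau/d)e_ie_1^\top$. Since $m$ is constant, there are polynomially many summands.

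In case (N), inequality \eqref{eq:clt} shows that $\cX$ lies in a ball, and
\begin{equation}\label{eq:no}
\sqrt d\,\rv(\cX)\le\sqrt d\,\rt(\cX)\le\Gamma+\delta+(C+1)\tau .
\end{equation}

In case (Y), choose $u(z)\in\cU$ with $\langle u(z),z\rangle=\|z\|$, and fix a value of $y$. On a summand with $B\in\cA$ and $By=\pm e_j$, apply the input $\pm u(Z_j)$. When $B\notin\cA$, apply the input zero. The expectation $\E\langle Z_i,u(Z_j)\rangle$ equals $\mu$ for $i=j$ and vanishes otherwise. So these inputs produce the point $\mu\Delta y/d$, where
\[\Delta:=d\;\E\big[\mathbf 1_{\cA}B^\top B\big].\]
The last term of \eqref{eq:instance} is the support function of a cube containing $\tau y/d$. Hence $(\mu\Delta+\tau I)y/d\in\cX$ for every value of $y$, and Lemma \ref{lem:moment} gives
\[\sqrt d\,\rv(\cX)\ge\det(\mu\Delta+\tau I)^{1/d}.\]

The eigenvalues $\lambda$ of $\Delta$ lie in $[0,1]$. Their mean is $\E\,y^\top\Delta y/d=\Pr(\cA)\ge1-\tau$. By concavity, $\log(\mu\lambda+\tau)\ge\lambda\log(\mu+\tau)+(1-\lambda)\log\tau$. Averaging over the eigenvalues,
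\begin{equation}\label{eq:yes}
\sqrt d\,\rt(\cX)\ge\sqrt d\,\rv(\cX)\ge\mu^{1-\tau}\tau^\tau .
\end{equation}
As $\tau\to0$, the quotient of the bounds \eqref{eq:yes} and \eqref{eq:no} tends to $\mu/(\Gamma+\delta)>\alpha$. For a small fixed $\tau$, an approximation within $\alpha$ thus distinguishes (Y) from (N).
\end{proof}

\section{Application to $p$-Sum Uncertainty}
Theorems \ref{thm:upper} and \ref{thm:lower} reduce the approximability question to computing $\rho(\cU)$. We now do this, up to an additive constant in the worst case, for the input sets proposed in \cite{Halder}. Part (i) below is classical.

\begin{proposition}\label{prop:values}
Let the convex body $\cU$ be a $p$-sum of $n$ centered ellipsoids.

(i) If $1\le p\le2$, then $\rho(\cU)=\sqrt{\pi/2}$.

(ii) If $2<p\le\infty$, then the supremum of $\rho(\cU)$ over all such bodies, in all dimensions, satisfies
\[n^{\frac12-\frac1p}\le\sup_{\cU}\rho(\cU)\le n^{\frac12-\frac1p}+\sqrt{\pi/2}.\]
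The same bounds hold if the summands must be positive definite.
\end{proposition}
\begin{proof}
A single vector in \eqref{eq:cotype} gives $\rho(\cU)\ge\sqrt{\pi/2}$. For $p\le2$, the isometric embeddings $\ell_2\subset L_p\subset L_1$ give a representation $\|z\|=\int|\langle z,v\rangle|\,\mathrm d\sigma(v)$. Then
\[\E\Big\|\sum_j\gamma_jz_j\Big\|=\sqrt{2/\pi}\int\Big(\sum_j\langle z_j,v\rangle^2\Big)^{1/2}\mathrm d\sigma(v),\]
and Minkowski's inequality proves (i).

For (ii), let $\overline Q$ be the sum of the shape matrices, and put $\Lambda=n^{1/2-1/p}$. Then
\begin{equation}\label{eq:sandwich}
\|z\|\le(z^\top\overline Qz)^{1/2}\le\Lambda\|z\| .
\end{equation}
Let $V$ have columns $z_j$, and put $\Gamma=\E\|V\gamma\|$. Let $\lambda$ be the largest eigenvalue of $M:=V^\top\overline QV$, with unit eigenvector $v$. Write $z_j=v_jVv+V(I-vv^\top)e_j$. By the triangle inequality and \eqref{eq:sandwich},
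\[\Big(\sum_j\|z_j\|^2\Big)^{1/2}\le\|Vv\|+(\tr M-\lambda)^{1/2}.\]
Conditioning on $\langle\gamma,v\rangle$ and using Jensen's inequality gives $\|Vv\|\le\sqrt{\pi/2}\,\Gamma$. By the Gaussian Poincar\'e inequality, $(\gamma^\top M\gamma)^{1/2}$ has variance at most $\lambda$. Hence
\[(\tr M-\lambda)^{1/2}\le\E(\gamma^\top M\gamma)^{1/2}\le\Lambda\Gamma .\]
This proves the upper bound.

For the lower bound, let the summands be the unit balls of $n$ orthogonal coordinate subspaces of $\R^{nr}$, each of dimension $r$. Let the $z_j$ be the standard basis vectors. The left side of \eqref{eq:cotype} is $\sqrt{nr}$, while $\E\|\gamma\|/\sqrt r\to n^{1/p}$ as $r\to\infty$. Finally, adding a small multiple of $I$ to each shape matrix changes the norm, and hence $\rho$, by a factor arbitrarily close to one.
\end{proof}

Combining Proposition \ref{prop:values}(ii) with Theorems \ref{thm:upper} and \ref{thm:lower} gives the following.

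\begin{corollary}\label{cor:reach}
Let $2<p\le\infty$, and consider either criterion for the reach sets \eqref{eq:reach}. For every fixed body $\cU$ that is a $p$-sum of $n$ centered ellipsoids, and every $\eps>0$, the ratio $n^{1/2-1/p}+\sqrt{\pi/2}+\eps$ is attainable in polynomial time. For every $1\le\alpha<n^{1/2-1/p}$, there is a fixed such $\cU$ for which ratio $\alpha$ is NP-hard. In particular, unless $\mathrm P=\mathrm{NP}$, no constant ratio is attainable for all $p$-sum input sets.
\end{corollary}

\section{Conclusions}
For linear time-varying systems with a fixed symmetric convex input set, the conservatism that efficient ellipsoidal methods cannot avoid, assuming $\mathrm P\ne\mathrm{NP}$, is a single geometric constant of that set. The classical parameterization achieves it, provided the ellipsoids covering the inputs are chosen together with the weights. For $p$-sum inputs, this constant is independent of the number of summands when $p\le2$, and its worst case is unbounded when $p>2$. For a single $p$-sum with $2<p<\infty$, the smallest ellipsoid is at least as hard to approximate as the $2\to p$ norm.

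Two questions are not settled here. Our constant-ratio lower bounds for a single $p$-sum cover even $p$ only, and rest on ETH or SSEH. By Theorem \ref{thm:equiv}, proving NP-hardness instead would also prove it for the radius problem. Also, Theorem \ref{thm:lower} uses a time-varying input matrix. We do not know whether reach sets of time-invariant systems admit a better ratio.

\end{document}
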